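\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{tikz}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\op}{op}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{The Temperature of Thought: A Threshold Theorem for Tropical Circuits and Transformers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent At inverse temperature $\beta$, softmax computes a maximum with an error of order $1/\beta$, and a deep network can amplify such errors exponentially. We prove that they need not accumulate at all. Every tropical circuit with wires in $[-1,1]$ can be recompiled, with overhead $\poly(k)$, into a circuit for \emph{exactly} the same function in which adversarial errors of size $\delta$ at all gates act like errors of size $2^{-k}\delta$ in the original, apart from an error $O(\delta)$ at the input and at the output. One circuit serves every $\delta$ below an absolute threshold. The theorem extends to products, exponentials and normalization, and yields a similar guarantee for Gaussian noise. Consequently, every zero-temperature Transformer with rational weights and a bounded $\Lambda$-Lipschitz output on the cube equals a tropical circuit of polynomial size whose softened version is uniformly within $C(1+\Lambda)/\beta$ of it. The constant $C$ is independent of depth, width and context length.
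\end{abstract}

\section{Introduction}
The Transformer \cite{Vaswani} mixes its tokens through a softmax, which sharpens to a maximum as the inverse temperature $\beta$ grows. This passage, known as Maslov dequantization \cite{Litvinov}, led Alpay and Senturk \cite{AS} to read the Transformer as a tropical circuit running Bellman--Ford, and to ask how near to that regime models at finite $\beta$ are. Their picture faces two obstacles. First, the limit of attention is the value at the best key, and not the tropical product stated in \cite[Theorem~1]{AS}. Scores $(0,-1)$ and values $(0,5)$ give the limit $0$, while the product is $4$. We do not use that statement. Second, convergence of each gate says little about the whole network. The standard error bound for $L$ smoothed Bellman--Ford steps on $n$ nodes is $L\log n/\beta$ (see \cite{MB}), and a circuit can amplify errors exponentially in its depth. A Transformer need not even converge uniformly. A head with two keys can output $s=\tanh(\beta x)$, and $2\min\{|s|,1-|s|\}$ tends to $0$ for each $x$, although its maximum on $[-1,1]$ is $1$ for every $\beta\ge1$.

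We show that the second obstacle can always be removed by changing the circuit while keeping the function. We treat temperature as an adversary who may move every gate by $\delta$, a model that also covers rounding and perturbed weights. Theorem~\ref{thm:cool} suppresses this noise by a factor $2^{-k}$ at a cost $\poly(k)$ per gate, using only the same noisy gates and the same bounded range. It follows that every circuit has an exact equivalent of polynomial size whose noisy output $y$ satisfies
\begin{equation}\label{eq:stable}
\|y-f(\tilde x)\|\le C\delta\quad\text{for some $\tilde x$ with}\quad\|\tilde x-x\|\le C\delta ,
\end{equation}
where $f$ is the function computed and $C$ is an absolute constant. This is mixed forward--backward stability \cite{Higham} with no factor depending on the dimension or on the number of operations. Theorem~\ref{thm:transformer} applies it to Transformers at zero and at positive temperature, and Corollary~\ref{cor:path} computes optimal paths of any length at a temperature that depends only on the desired accuracy.

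The model for our result is von Neumann's theorem on reliable Boolean circuits \cite{vN,Pippenger}. For real-valued computation, the methods we know give up exactness or assume more about the errors. Digitizing the input handles one noise level, at a cost that grows with $\log(1/\delta)$. Double-length arithmetic \cite{Dekker} relies on the structure of floating-point rounding. Hybrid analog--digital designs \cite{Sarpeshkar} and fault-tolerant neural networks \cite{Zlokapa} restore signals to a discrete set. Simulations of hard attention by softmax \cite{Yang,BE} work with discrete inputs, where scores are separated by a gap. On the exact side, polynomial-size $(\max,+,-)$-circuits were recently obtained for all tractable linear optimization problems over integral polytopes \cite{VEF}. A result of that kind removes the first obstacle above when the output is continuous (Lemma~\ref{lem:exact}), but a bound on size allows exponential amplification of errors. We know of no earlier construction that is exact at $\delta=0$ and has error $O(\delta)$, with an absolute constant, at all noise levels.

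Several of our ingredients are borrowed. We store a number as its phases at many scales, as in chaotic analog codes \cite{CW} and grid codes \cite{SF}, and we compute with a leading part and a residual, as in \cite{Dekker}. A continuous circuit cannot always turn a real number into a bit \cite{Marino}. We contain such failures with shifted thresholds, in the spirit of \cite{FFL}, and remove them with medians, as in \cite{LSYZ}. The new work is to combine these so that no step depends on $\delta$ and no constant depends on the circuit.

\section{Preliminaries}

Norms are maximum norms unless stated otherwise, and $\clip(t)=\max\{-1,-\max\{-1,-t\}\}$ is the point of $[-1,1]$ nearest to $t$.

\begin{definition}[Circuits and Noisy Runs]
A \emph{tropical circuit} is a directed acyclic graph with inputs in $[-1,1]$ and gates
\[
a,\qquad a\cdot u,\qquad \clip(u+v),\qquad \max\{u,v\}\qquad(a\in[-1,1]\text{ a real constant}).
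\]
An \emph{elementary circuit} may also use the gates $uv$, $\exp(u-1)$ and $(2+u)^{-1/2}$. Some gates are marked as outputs, and the \emph{size} counts inputs and gates. A \emph{$\delta$-run} on an input $x$ gives each gate a value in $[-1,1]$ that is within $\delta$ of its operation applied to the values of its predecessors. The \emph{amplification} of a circuit is the least $G$ such that, for all $x$ and $\delta$, the output of every $\delta$-run is within $G\delta$ of the exact output.
\end{definition}

Negative scalars are allowed, so tropical circuits compute the same bounded functions on the cube as ReLU networks (compare \cite{ZNL}). The bounded range is essential, since otherwise one could defeat the noise by enlarging all signals. Every operation satisfies
\begin{equation}\label{eq:lip}
|\op(u,v)-\op(u',v')|\le|u-u'|+|v-v'| .
\end{equation}
Hence a $\delta$-run of a circuit of depth $D$, on inputs that are wrong by at most $\alpha$, errs by at most $2^D(\alpha+\delta)$. In particular $G\le2^D$.

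The \emph{softening} $\Phi_\beta$ of a tropical circuit $\Phi$ replaces every maximum, including the two inside each $\clip$, by the two-key attention head
\[
m_\beta(u,v)=\frac{ue^{\beta u}+ve^{\beta v}}{e^{\beta u}+e^{\beta v}} .
\]

\begin{lemma}[Temperature Is Noise]\label{lem:soft}
The clipped values of $\Phi_\beta$ form a $(6/\beta)$-run of $\Phi$. The same holds with $\beta^{-1}\log\frac12(e^{\beta u}+e^{\beta v})$ in place of $m_\beta$.
\end{lemma}

\begin{proof}
Both functions lie between $u$ and $v$. The first falls short of the maximum by $d/(1+e^{\beta d})\le1/\beta$, where $d=|u-v|$, and the second by at most $(\log2)/\beta$. So each softened gate errs by at most $2/\beta$, and by induction each value is within $2/\beta$ of $[-1,1]$. Clipping the arguments of a gate changes its result by at most a further $4/\beta$.
\end{proof}

\begin{lemma}[Scaling]\label{lem:scale}
Let $B\ge1$ be an integer. Consider a straight-line program using constants, scalar multiples, sums, maxima, products, $\exp(z)$ for $z\le0$, and $z^{-1/2}$ for $z\ge2^{-B}$, in which all constants and values have absolute value at most $2^B$. An elementary circuit computes its values, divided by $2^B$, with $O(B)$ gates per step. The circuit is tropical if the last three operations do not occur. An output in $[-1,1]$ is recovered by $B$ doublings.
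\end{lemma}

\begin{proof}
Sums and maxima commute with scaling. For a product, or a scalar multiple, multiply the scaled factors and double $B$ times. For $\exp(z)$, apply the exponential gate to $1+2^{-B}z$, square $B$ times, and scale. For $z^{-1/2}$, observe that $t=2^{-B}z\in[2^{-2B},1]$ is the product of the numbers $t_i=\max\{\frac12,\clip(2^it)\}$ for $0\le i<2B$. Each $(2t_i)^{-1/2}$ takes $O(1)$ gates, and their product is $2^{-B/2}z^{-1/2}$.
\end{proof}

\begin{definition}[Gadgets and Firm Bits]
A \emph{gadget} is a tropical circuit for one fixed continuous piecewise linear map between cubes. A wire is \emph{firm} in a run if its absolute value is at least $\frac12$. It then carries its sign as a bit.
\end{definition}

Every such map has a gadget, by Lemma~\ref{lem:scale} and because its coordinates are maxima of minima of affine functions \cite{Ovchinnikov}. A continuous piecewise linear map on a compact polyhedron extends to the cube, so it has a gadget too. We use only finitely many gadgets. Thus all are $O(1)$-Lipschitz and err by $O(\delta)$ in a $\delta$-run. Until the end of the proof of Theorem~\ref{thm:cool} we assume $\delta\le\delta_0$, a small absolute constant.

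On firm inputs the gadgets $\clip(2\min\{u,v\})$, $\clip(2\max\{u,v\})$ and $\clip(-2u)$ return $\pm1+O(\delta)$ and compute AND, OR and NOT. So Boolean circuits run correctly on firm bits. Moreover, one firm false input forces AND, and one firm true input forces OR, whatever the other input is. A dyadic number in $(-1,1)$ given by firm bits can be \emph{converted} to a single wire by Horner's rule $h\mapsto(h+d)/2$, with digits $d\in\{-1,0,1\}$. Each step halves the earlier error, so the total error is $O(\delta)$ for any number of digits.

\begin{lemma}[Reading Signs]\label{lem:signs}
A tropical circuit of size $O(p^2)$ turns $p$ wires into $N\le4p$ lists of $p$ wires such that, in every $\delta$-run, more than half of the lists are \emph{good}. This means that each wire of the list is firm, and has the sign of the corresponding input whenever that input has absolute value at least $\frac1{50}$.
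\end{lemma}

\begin{proof}
Let $N$ be the power of two in $(2p,4p]$. For each input $w$, build a complete binary tree with $N$ leaves and root $\clip(50w)$, in which the children of a node with value $t$ are $\clip(4t+1)$ and $\clip(4t-1)$. If $t$ is firm, both children are firm with the same sign. For any $t$, at least one child is firm: the first if $t\ge0$, the second if $t\le0$. So at most one leaf of each tree is not firm. Let the $i$-th list consist of the $i$-th leaves. At most $p<N/2$ lists fail to be good.
\end{proof}

\begin{lemma}[Median]\label{lem:median}
Fix $\xi>0$. A tropical circuit of size $O(N^2)$ computes the $\lceil N/2\rceil$-th smallest value $\mu$ of $N$ wires with error at most $\min\{\xi,O(N\delta)\}$, provided $\delta_0$ is small in terms of $\xi$.
\end{lemma}

\begin{proof}
A sorting network of depth $O(N)$ gives an estimate $y$ with error $O(N\delta)$, because each comparator is nonexpansive.

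For a second estimate, fix an integer $q\ge7/\xi$ and put $t_i=-1+(2i-1)/q$ for $1\le i\le q$. For each $i$, apply $w\mapsto\clip(q(w-t_i))$ to all inputs, run the sorting network with the AND and OR gadgets as comparators, and let $s_i$ be its $\lceil N/2\rceil$-th output. If $\mu\ge t_i+1/q$, the inputs that are at least $\mu$ become firm true bits, and these alone force $s_i=1+O(\delta)$. Likewise $s_i=-1+O(\delta)$ if $\mu\le t_i-1/q$. The intervals $[t_i-1/q,t_i+1/q]$ tile $[-1,1]$, so the computed average $m$ of the $s_i$ satisfies $|m-\mu|\le2/q+O(\delta)\le3/q$.

Output the point of $[m-3/q,m+3/q]$ nearest to $y$. This interval contains $\mu$, so the error is at most $\min\{|y-\mu|,6/q\}+O(\delta)$.
\end{proof}

The next lemma evaluates a gate exactly when its arguments are given as digital leading parts and magnified analog residuals. From now on $J$ is a large integer and $\varepsilon=2^{-2J}$.

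\begin{lemma}[Split Arithmetic]\label{lem:split}
For each gate $\op$ there are a number $R=\poly(J)$, a Boolean circuit of size $\poly(J)$, and an elementary circuit $\Gamma$ of size $\poly(J)$ and depth $O(\log^2J)$ with the following property. Let $c_1,c_2\in\frac\varepsilon2\mathbb Z\cap[-2,2]$ and $r_1,r_2\in[-1,1]$. The Boolean circuit maps $c_1,c_2$ to a dyadic number $c$ and a list of dyadic \emph{hints} in $(-1,1)$. The circuit $\Gamma$ maps the hints and $r_1,r_2$ to $r/R$, where
\[
\op\bigl(\clip(c_1+\varepsilon r_1),\clip(c_2+\varepsilon r_2)\bigr)=c+\varepsilon r .
\]
If $\op$ is tropical, so is $\Gamma$.
\end{lemma}

\begin{proof}
Call $(c,r)$ a \emph{splitting} of $c+\varepsilon r$. A constant $a$ has a splitting $(\hat a,a')$ with $\hat a\in\varepsilon\mathbb Z$ and $|a'|\le1$. Given splittings of two bounded numbers, with residuals at most a power of two $\rho\in[1,\poly(J)]$ in absolute value, use the rules
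\begin{align*}
\text{sum:}\quad&(c_1+c_2,\ r_1+r_2),\\
\text{multiple by $a$:}\quad&(\hat ac_1,\ a'c_1+ar_1),\\
\text{maximum:}\quad&\Bigl(c,\ \max_{i=1,2}\bigl(r_i+\max\{(c_i-c)/\varepsilon,\,-2\rho\}\bigr)\Bigr),\qquad c=\max\{c_1,c_2\},\\
\text{product:}\quad&(c_1c_2,\ c_1r_2+c_2r_1+\varepsilon r_1r_2).
\end{align*}
The cutoff at $-2\rho$ affects only an argument that cannot win. Dyadic quantities that depend only on leading parts are supplied, after scaling, as hints. Each rule increases the bound on residuals by a constant factor. The first three rules handle $\clip$ and all tropical gates.

For $y^{-1/2}$, where $y=c_1+\varepsilon r_1\in[1,3]$, compute $c\in\varepsilon\mathbb Z$ within $\varepsilon$ of $c_1^{-1/2}$. The residual is
\[
r=\frac{(1-c^2c_1)/\varepsilon-c^2r_1}{\sqrt y+cy}.
\]
Here $(1-c^2c_1)/\varepsilon=O(1)$ is a hint, and the denominator lies in $[1,6]$.

For the exponential, write $\exp(c_1+\varepsilon r_1)=\exp(c_1)\exp(\varepsilon r_1)$, where $c_1\in(-4,4)$. If $c_1+4=\sum_ib_i2^{-i}$ in binary, the first factor is $e^{-4}\prod_i\exp(b_i2^{-i})$. Each of these $O(J)$ factors has a splitting whose residual is $b_i$ times a constant. All subproducts are bounded, so a balanced tree of the product rule gives a splitting with residual $\poly(J)$. For the second factor put $z=r_1/\rho\in[-1,1]$ and $2^h=1/(\varepsilon\rho)$. The identity $e^z-1=(e^{z/2^h}-1)\prod_{i=1}^h(1+e^{z/2^i})$ gives it the splitting
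\[
\Bigl(1,\ \ \rho\,(e^z-1)\Big/\prod_{i=1}^h\tfrac12\bigl(1+e^{z/2^i}\bigr)\Bigr),
\]
in which all subproducts lie in $[1/e,e]$. One more use of the product rule joins the two factors.

In every case the leading parts have $O(J^2)$ bits, and the residual is computed by a program of size $\poly(J)$ and depth $O(\log J)$. Reciprocals and square roots reduce to $z^{-1/2}$, and $e^z=e\cdot e^{z-1}$. So Lemma~\ref{lem:scale} applies with $2^B=R=\poly(J)$ and yields $\Gamma$.
\end{proof}

\section{Cooling of Tropical Circuits}

Let $\tau(\theta)=1-4\dist(\theta,\mathbb Z)$ and $\gamma(\theta)=(\tau(\theta),\tau(\theta-\frac14))$. Then $\gamma$ is a bi-Lipschitz map from the circle $\mathbb R/\mathbb Z$ onto the diamond $|a|+|b|=1$. We store a number $u$ as the pairs
\[
\gamma(2^ju/4),\qquad j=0,1,\dots,2J,
\]
which we call its \emph{levels} (Figure~\ref{fig:code}). For $|u|\le1$, level $0$ is $(1-|u|,u)$. The following lemma shows that a noisy circuit can extend the first few levels to a consistent full list.

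\begin{figure}[t]
\centering
\begin{tikzpicture}
\foreach \j/\a/\b in {0/0.4/0.6, 1/-0.2/0.8, 2/-0.6/-0.4, 3/0.2/0.8}{
\begin{scope}[shift={(3*\j,0)}]
\draw[gray,dashed] (-1.15,0)--(1.15,0) (0,-1.15)--(0,1.15);
\draw[thick,teal] (1,0)--(0,1)--(-1,0)--(0,-1)--cycle;
\fill[orange] (\a,\b) circle (3pt);
\node at (0,-1.5) {\small level $\j$};
\end{scope}}
\end{tikzpicture}
\caption{The first four levels of $u=0.6$. The quadrants give the leading digits of $u$, and the position at the last level gives a magnified residual.}
\label{fig:code}
\end{figure}

\begin{lemma}[Doubling]\label{lem:double}
There is an absolute constant $C_1\ge1$ with the following property. Given pairs of wires $z_0,\dots,z_i$, a tropical circuit of size $O(J)$ produces pairs $z_{i+1},\dots,z_{2J}$ such that, in every $\delta$-run with $\|z_j-\gamma(2^ju/4)\|\le\alpha\le\frac13$ for $j\le i$, some $u'$ satisfies
\[
|u'-u|\le C_12^{-i}(\alpha+\delta),\qquad \|z_j-\gamma(2^ju'/4)\|\le C_1(\alpha+\delta)\quad(0\le j\le2J).
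\]
\end{lemma}

\begin{proof}
Write $[t]_s$ for the point of $[-s,s]$ nearest to $t$. Define $\pi(a,b)=(a',b')$ by $a'=[3a]_{1-|b|}$ and $b'=[3b]_{1-|a'|}$. This map fixes the diamond. It also sends every point of the square with $|a|+|b|\ge\frac13$ to the diamond. Indeed, either $|a'|=1-|b|$ and $b'=b$, or $|a'|=3|a|$ and $3|b|\ge1-|a'|$. Let $\Delta$ be the gadget consisting of $\pi$ followed by an extension of $\gamma(\theta)\mapsto\gamma(2\theta)$, and compute $z_{j+1}$ by applying $\Delta$ to $z_j$.

Put $\theta_i=2^iu/4$. Inductively $z_j$ is within $\frac13$ of $\gamma(\theta_j)$, so the exact value $\Delta(z_j)$ is a point $\gamma(\theta_{j+1})$ of the diamond, and $z_{j+1}$ is within $O(\delta)$ of it. Since $\Delta$ is Lipschitz and $\gamma$ is bi-Lipschitz, we may choose the real number $\theta_{j+1}$ with
\[
|\theta_{j+1}-2\theta_j|=O\bigl(\|z_j-\gamma(\theta_j)\|\bigr)=O(\alpha+\delta).
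\]
Let $u'=4\varepsilon\theta_{2J}$. Summing a geometric series gives $|2^ju'/4-\theta_j|=O(\alpha+\delta)$ for all $j\ge i$. The case $j=i$ bounds $|u'-u|$, and that bound settles the levels $j<i$.
\end{proof}

\begin{theorem}[Threshold Theorem]\label{thm:cool}
There are absolute constants $C$ and $\delta_0>0$ with the following property. For every tropical or elementary circuit $\Phi$ of size $S$ and depth $D$, and every integer $k\ge2$, there is a circuit $\Psi$ of the same kind, of size $S\cdot\poly(k)$ and depth $(D+1)\cdot\poly(k)$, such that for all $\delta\in[0,\delta_0]$ and all inputs $x$:
\begin{quote}
the output of every $\delta$-run of $\Psi$ on $x$ is within $C\delta$ of the output of some $2^{-k}\delta$-run of $\Phi$ on an input $\tilde x$ with $\|\tilde x-x\|\le C\delta$.
\end{quote}
In particular, taking $\delta=0$, the two circuits compute the same function.
\end{theorem}

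\begin{proof}
Let $J=2k+J_0$, where $J_0$ is a large absolute constant, so that $2^{-J}J^2\le2^{-k}$. The circuit depends only on $\Phi$ and $J$. For the analysis, fix a $\delta$-run and put
\[
\eta=\min\{\tfrac1{50},\,J^2\delta\}.
\]
Pairs of wires $z_0,\dots,z_{2J}$ \emph{represent} $u$ if $|u|\le1+\eta$ and $\|z_j-\gamma(2^ju/4)\|\le\eta$ for all $j$. We call $\clip(u)$ the \emph{logical value}. Each list is assigned one such $u$ when it is created, and all later blocks are analyzed with that $u$.

\smallskip
\emph{Encoding.} Given a wire with value $w$, compute $z_0=(1-|w|,w)$ and apply Lemma~\ref{lem:double} with $i=0$ and $\alpha=O(\delta)$. For small $\delta_0$ and large $J_0$ we have $C_1(\alpha+\delta)\le\eta$. So we obtain a representation with logical value $w+O(\delta)$. Do this once for each input, and let $\tilde x$ be the vector of logical values.

\smallskip
\emph{Gates.} A constant gate is replaced by the constants forming its levels. Now let $\op$ be another gate, whose arguments are represented as $u_1,u_2$ (ignore $u_2$ if the gate is unary). Put $w=\op(\clip u_1,\clip u_2)$. We construct a representation of a number within $2^{-J}\eta$ of $w$.

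Apply Lemma~\ref{lem:signs} to the $O(J)$ wires of the arguments. For each of the $N=O(J)$ lists, make one copy of the three steps below. We analyze a copy whose list is good.

(i) \emph{Read the leading parts.} Let $u$ be one of the arguments and $\theta=u/4$. The two bits at level $j$ name a quadrant of the diamond, whose center has a parameter in $\{\frac18,\frac38,\frac58,\frac78\}+\mathbb Z$. A bit can have the wrong sign only if that coordinate of $\gamma(2^j\theta)$ is smaller than $\frac1{25}$ in absolute value. So some parameter $a_j$ of this center satisfies
\[
|2^j\theta-a_j|\le\tfrac18+\tfrac1{100}<\tfrac17 .
\]
Then $|a_0|<\frac12$ and $|a_{j+1}-2a_j|<\frac37<\frac12$. These conditions determine $a_0,a_1,\dots,a_{2J}$ from the bits. A Boolean circuit therefore computes the leading part $4\varepsilon a_{2J}\in\frac\varepsilon2\mathbb Z$.

(ii) \emph{Read the residuals.} We have $u=4\varepsilon a_{2J}+\varepsilon\cdot4t$, where $t=2^{2J}\theta-a_{2J}$ and $|t|<\frac17$. Use a gadget that returns $4t$ when given $\gamma(a+t)$, with $|t|\le\frac17$, and two firm bits naming the quadrant with center $a$. Applied to $z_{2J}$, it returns the residual with error $O(\eta+\delta)$.

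(iii) \emph{Compute the first levels of $w$.} Apply Lemma~\ref{lem:split}, converting the hints to wires. This gives $w=c+\varepsilon r$, with $c$ known exactly in firm bits. By the depth bound on $\Gamma$, the wire for $r/R$ errs by at most $2^{O(\log^2J)}(\eta+\delta)$. For each $j\le J$, convert the fractional part of $2^jc/4$ to a wire, and multiply the wire for $r/R$ by the scalar $2^j\varepsilon R/4\le2^{-J}R$. Apply the gadget $(s,t)\mapsto\gamma(s+t)$ to these two wires. For large $J_0$, the result is $\gamma(2^jw/4)$ with error at most $O(\delta)+2^{-J/2}\eta$.

More than half of the copies are good. For both coordinates of each level $j\le J$, take the median over the copies by Lemma~\ref{lem:median}, with $\xi=1/(200C_1)$. This gives levels $0,\dots,J$ of $w$ with error
\[
\alpha\le2^{-J/2}\eta+O(\delta)+\min\{\xi,O(J\delta)\}.
\]
For small $\delta_0$ and large $J_0$,
\[
C_1(\alpha+\delta)\le\tfrac12\eta+\min\{\tfrac1{100},\tfrac12J^2\delta\}=\eta .
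\]
Now Lemma~\ref{lem:double} with $i=J$ produces a representation of some $u'$ with $|u'-w|\le2^{-J}\eta\le2^{-k}\delta$. Its tolerance is again $\eta$, so the construction can be iterated indefinitely. After every gate has been replaced, the logical values form a $2^{-k}\delta$-run of $\Phi$ on $\tilde x$.

\smallskip
\emph{Decoding.} The second wire of level $0$ is within $2\eta$ of the logical value. We improve this to $O(\delta)$ by feeding the reading back. Start with the representation of an output, with logical value $v_0$. Given a representation with logical value $v_i$, let $w_i$ be the actual value of the second wire of its level $0$. Encode this wire, and use three simulated gates to negate the result, add it to $v_i$, and double. Since $|v_i-w_i|\le2\eta\le\frac1{25}$, no sum saturates, and the new logical value is
\[
v_{i+1}=2(v_i-w_i)+O(\delta).
\]
After $J$ such rounds put $h_J=w_J$, and compute $h_i=\clip(w_i+h_{i+1}/2)$ for $i=J-1,\dots,0$ with ordinary gadgets. As $v_i=w_i+v_{i+1}/2+O(\delta)$ and $|v_i|\le1$,
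\[
|h_i-v_i|\le\tfrac12|h_{i+1}-v_{i+1}|+O(\delta).
\]
Hence $|h_0-v_0|\le2^{-J}\cdot2J^2\delta+O(\delta)=O(\delta)$, and we output $h_0$.

Each input, gate and output has been replaced by a block of $\poly(J)$ gates, which gives the bounds on size and depth.
\end{proof}

\begin{corollary}[No Accumulation of Error]\label{cor:stable}
Let $f$ be computed by a tropical or elementary circuit of size $S$ and amplification $G$. Then $f$ is computed by a circuit of the same kind, of size $S\cdot\poly(\log(G+4))\le\poly(S)$, all of whose $\delta$-runs satisfy \eqref{eq:stable}, for every $\delta\ge0$. If $f$ is $\Lambda$-Lipschitz, they err by at most $C(1+\Lambda)\delta$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:cool} with $k=\lceil\log_2(G+4)\rceil$. A $2^{-k}\delta$-run on $\tilde x$ has output within $\delta$ of $f(\tilde x)$. For $\delta>\delta_0$ the claim is trivial once $C\ge2/\delta_0$.
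\end{proof}

Neither term of \eqref{eq:stable} can be avoided. In any circuit for $f$, if $\|\tilde x-x\|\le\delta/2$, then by \eqref{eq:lip} the exact gate values at $\tilde x$ form a $\delta$-run on $x$. The adversary can also move an output gate by $\delta$.

Gaussian noise is unbounded, so in a large circuit some gates suffer large errors. Multiplexing along an expander, as in \cite{vN,Pippenger}, reduces this case to bounded noise.

\begin{corollary}[Gaussian Noise]\label{cor:gauss}
Suppose each gate outputs $\clip(\op+\delta g)$, with independent standard Gaussians $g$. If $f$ in Corollary~\ref{cor:stable} is $\Lambda$-Lipschitz, then a further factor $O(\log S)$ in size gives a circuit whose outputs $y_i$ satisfy $\mathbb E\,(y_i-f_i(x))^2\le C(1+\Lambda)^2\delta^2$ for all $x$, $i$ and $\delta\ge0$.
\end{corollary}

\begin{proof}
Let $\Psi$ be the circuit of Corollary~\ref{cor:stable}. The groups $\mathrm{SL}_2(\mathbb F_p)$ have expanding Cayley graphs of bounded degree \cite{HLW}. So there are a group $H$ of order $\Theta(\log S)$ and an average $W$ of $O(1)$ right translations that has $\ell_2$ norm at most $\frac14$ on functions of mean zero. Replace each wire of $\Psi$ by a bundle indexed by $H$, repeating each input. Replace each gate by $Y=W\op(U,V)$, where $\op$ acts entrywise and each entry of the product with $W$ is computed by the same averaging gadget.

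The new gates fall into $\poly(S)$ families indexed by $H$. Let $Z$ be the largest root mean square of the Gaussians in one family. Since $\mathbb E\exp(|H|Z^2/4)\le\poly(S)\,2^{|H|/2}$, Jensen's inequality gives $\mathbb EZ^2=O(1)$. Write $\bar U$ for the mean of a bundle and $\sigma(U)$ for its standard deviation over $H$. By \eqref{eq:lip},
\begin{align*}
\sigma(Y)&\le\tfrac14\bigl(\sigma(U)+\sigma(V)\bigr)+O(\delta Z),\\
|\bar Y-\op(\bar U,\bar V)|&\le\sigma(U)+\sigma(V)+O(\delta Z).
\end{align*}
By induction every bundle has deviation $O(\delta Z)$, and the means form an $O(\delta Z)$-run of $\Psi$. Thus the wires of an output bundle have mean squared error $O((1+\Lambda)^2\delta^2Z^2)$. The construction commutes with left translations, so these wires are identically distributed. Output any one of them.
\end{proof}

The tropical \emph{polynomial} circuits envisaged in \cite{AS} use no negation. For them no such result holds, at any size.

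\begin{proposition}[Negation Is Necessary]\label{prop:neg}
Suppose a tropical circuit computes $\max\{x_1,\dots,x_n\}$, has no negative scalars, and has no sum that saturates in an exact run. Then its amplification is at least $\frac14\log_2n$.
\end{proposition}

\begin{proof}
Since fan-in is two, there is an input $x_i$ all of whose paths to the output contain at least $\log_2n$ gates. Choose a point of $(-\frac12,\frac12)^n$ at which $x_i$ is the strict maximum and near which all gates are affine. Each gate $g$ is convex, nondecreasing and bounded by $1$ in absolute value on the cube, so $0\le\partial_ig\le4$ at this point.

Keep one winning edge at each maximum, and weight each remaining path by the product of its scalars. Let $\omega(g)$ be the total weight of the paths from $g$ to the output. The paths from $x_i$ to the output have total weight $1$, and counting their gates gives $\sum_g\omega(g)\,\partial_ig\ge\log_2n$. The gates with $\partial_ig>0$ have values below $1$. For small $\delta$, adding $\delta$ at each of them therefore gives a $\delta$-run, and it raises the output by at least $\frac14\delta\log_2n$.
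\end{proof}

\section{Tropicalization of Transformers at Finite Temperature}

A \emph{zero-temperature Transformer} has multi-head attention with bilinear scores, residual connections and ReLU feed-forward blocks, with every softmax replaced by its limit, the average over the keys of maximal score. Its \emph{size} is the number of tokens plus the total bit length of its rational weights, summed over layers. We consider inputs and outputs with entries in $[-1,1]$.

Such a Transformer can equal a tropical circuit only if its output is continuous. The next lemma says that this suffices, and we claim no novelty for it. The case of linear optimization over integral polytopes is \cite[Theorem~1.1]{VEF}, and that paper also reports a version for general integral piecewise linear functions. We include a proof in the form we need. It follows the decomposition of Frank and Tardos \cite{FT} and derandomizes as in \cite{Jukna}.

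\begin{lemma}[Removing the Selections]\label{lem:exact}
If a zero-temperature Transformer of size $s$ computes a continuous function $f$, then $f$ has a tropical circuit of size $\poly(s)$.
\end{lemma}

\begin{proof}
We treat one output coordinate. Fixing all winning keys and ReLU signs makes $f$ affine, with coefficients of $\poly(s)$ bits and a denominator $Q=2^{\poly(s)}$ common to all cases. Put $F(x,t)=Qt\,f(\clip(x/t))$ for $t>0$, and $F(x,t)=0$ otherwise. Then $F$ is continuous on $\mathbb R^m$, where $m-1$ is the number of inputs, and it is computable in polynomial time at integer points. At each point it agrees with an integer linear form of $\ell_1$ norm less than $H/2$, for some $H=2^{\poly(s)}$ with $H>2m$. By continuity, $F$ is linear on each closed chamber of the arrangement of hyperplanes $a^\perp$ with $a\in\mathbb Z^m$ and $0<\|a\|_1<H$. By Lemma~\ref{lem:scale}, it suffices to compute $F$ with $\poly(s)$ unclipped sums, maxima and rational scalars of $\poly(s)$ bits.

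We first give a randomized procedure. Let $y_0$ be the input, and let $\ell$ be the linear form of $F$ on a closed chamber containing it. For $i=1,\dots,m$, put $r=\|y_{i-1}\|$, and if $r>0$ do the following.
\begin{enumerate}
\item Choose $\theta$ uniformly from $\{1/M,2/M,\dots,1\}$, where $M=8m^2$, and find $\lfloor2^py_{i-1}/r+\theta\mathbf 1\rfloor$. Here $p=\poly(s)$ satisfies $2^p\ge2^{m^2}(2H)^{m+1}$.
\item For a rational vector $\zeta$, one can find in polynomial time an integer $1\le q\le2^{m^2}(2H)^m$ and $v\in\mathbb Z^m$ with $\|q\zeta-v\|\le1/(2H)$ \cite{LLL}. Apply this to $2^{-p}$ times the vector just found, obtaining $v_i$ with $\|qy_{i-1}/r-v_i\|\le1/H$.
\item Compute a dyadic projection $P_i$ onto $W_i=\operatorname{span}(v_1,\dots,v_i)$ within spectral distance $\frac12$ of the orthogonal one. For this, get an integer projection $E$ onto $W_i$ from a Smith normal form \cite{KB}, and take $P_i=E+E\tilde P(I-E)$, with $\tilde P$ a close dyadic approximation of the orthogonal projection.
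\item Put $y_i=y_{i-1}-P_iy_{i-1}$, and add $\ell(P_iy_{i-1})$ to the output.
\end{enumerate}
Take $W_0=0$ and $P_0=0$. Since $P_{i-1}y_{i-1}=0$, the Euclidean distance from $qy_{i-1}/r$ to $W_{i-1}$ is at least $\frac12>\sqrt m/H$. Thus $v_i\notin W_{i-1}$. So the residual vanishes within $m$ rounds, and the output is $\ell(y_0)=F(y_0)$.

We check that $\ell\circ P_i$ can be computed from $v_1,\dots,v_i$. Let $a$ be a normal of the arrangement, and let $h$ be the first index, if any, with $\langle a,v_h\rangle\ne0$. Then $\langle a,y_0\rangle=\langle a,y_{h-1}\rangle$, and by step~2 this has the sign of $\langle a,v_h\rangle$. Hence, for a large $K=2^{\poly(s)}$, each $z_j=\sum_{h\le j}K^{j-h}v_h$ lies in our closed chamber. So $\ell(z_j)=F(z_j)$, and $z_1,\dots,z_i$ is a basis of $W_i$.

To implement a round, carry each bit $b$ as the number $br$. Then AND is a minimum, and NOT is subtraction from $r$. Bits of the previous round, whose scale $r'$ is at least $r/(2m)$, are carried over as $\min\{r,2m\cdot br'\}$. For $|t|\le r$ we have $bt=\max\{-br,\min\{t,br\}\}$, which lets us multiply $y_{i-1}$ by the dyadic matrices $P_i$ and $\ell\circ P_i$. Step~1 is a binary search. For $w\in[0,2^{j+1}r)$, the leading bit of $\lfloor w/r\rfloor$ is carried by $\min\{r,\max\{0,2M(w-2^jr)\}\}$, provided $\dist(w/r,\mathbb Z)\ge1/(2M)$. This proviso fails for at most one $\theta$ per coordinate and round. If $r=0$, all values of the round vanish, as they should. So for each input the circuit is correct with probability at least $1-m^2/M=\frac78$.

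All linear pieces and comparisons of these circuits have $\poly(s)$ bits. Whether a given circuit is correct is therefore constant on each face of one fixed arrangement of $2^{\poly(s)}$ hyperplanes, which has $2^{\poly(s)}$ faces. By the Chernoff and union bounds, some $\poly(s)$ copies have a correct majority on every face. Their median is $F$.
\end{proof}

\begin{theorem}[Uniform Dequantization of Transformers]\label{thm:transformer}
There is an absolute constant $C$ such that the following hold.
\begin{enumerate}
\item[(a)] Let a zero-temperature Transformer of size $s$ compute a continuous function $f$. Then $f$ is computed exactly by a tropical circuit $\Psi$ of size $\poly(s)$ whose $\delta$-runs satisfy \eqref{eq:stable} for all $\delta$. If $f$ is $\Lambda$-Lipschitz, then
\[
\sup_x\|\Psi_\beta(x)-f(x)\|\le\frac{C(1+\Lambda)}{\beta}\qquad\text{for every }\beta>0 .
\]
\item[(b)] Let a softmax Transformer with ReLU blocks and layer normalization compute $f$. Suppose that its real weights, its inverse temperature and the reciprocal of its normalization stabilizer are at most $2^s$ in absolute value, and that it has at most $s$ tokens and $s$ weights, summed over layers. Then $f$ is computed exactly by an elementary circuit of size $\poly(s)$ whose $\delta$-runs satisfy \eqref{eq:stable} for all $\delta$.
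\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:exact}, Corollary~\ref{cor:stable} and Lemma~\ref{lem:soft}, since the outputs of $\Psi_\beta$ are within $2/\beta$ of their clipped values. For (b), attention forms convex combinations, so all activations and scores are at most $2^{\poly(s)}$ in absolute value. Subtract the largest score before each softmax. Then all exponents are nonpositive and all softmax denominators lie in $[1,s]$. Normalization takes inverse square roots of numbers that are at least $2^{-s}$. So Lemma~\ref{lem:scale} gives an elementary circuit of size $\poly(s)$, and Corollary~\ref{cor:stable} applies.
\end{proof}

\begin{corollary}[Optimal Paths at a Fixed Temperature]\label{cor:path}
Let $n,L\ge2$. For $A\in[-1,1]^{n\times n}$ and $v\in[-1,1]^n$, let
\[
f_i(A,v)=\frac1{L+1}\max_{j_0,\dots,j_{L-1}}\bigl\{A_{ij_{L-1}}+\dots+A_{j_1j_0}+v_{j_0}\bigr\}.
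\]
There is a tropical circuit $\Psi$ for $f$, of size $n^2L\cdot\poly(\log(nL))$, with $\|\Psi_\beta-f\|\le C/\beta$ on all inputs and for all $\beta>0$. Here $C$ is independent of $n$ and $L$.
\end{corollary}

\begin{proof}
Start from $y=v/(L+1)$ and repeat $y_i\leftarrow\max_j\{A_{ij}/(L+1)+y_j\}$ for $L$ rounds, with balanced trees of maxima. This takes $O(n^2L)$ gates. Each round is nonexpansive in $y$, so the amplification is $O(L\log n)$. Since $f$ is $1$-Lipschitz, Corollary~\ref{cor:stable} and Lemma~\ref{lem:soft} give the claim.
\end{proof}

\section{Discussion}
The tropical picture of \cite{AS} survives in a corrected form. A zero-temperature Transformer with continuous output is a tropical circuit of polynomial size, and that circuit can be chosen so that its distance from the tropical limit depends only on the temperature and on the Lipschitz constant of the task. The number of reasoning steps affects the size of the circuit, but places no further demand on the temperature. The same holds for precision: evaluated with $p$-bit wires, the circuit of Corollary~\ref{cor:stable} for a $1$-Lipschitz function has error $O(2^{-p})$, for every $p$. Proposition~\ref{prop:neg} shows that such guarantees require more than pure max-plus dynamic programming.

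These are statements about what circuits can compute. The cooled circuit differs from the original network and need not share its token structure, and the example in the introduction shows that some change is unavoidable. We do not claim that trained models use anything like our code, and we have not optimized the constants or the polynomial in Theorem~\ref{thm:cool}. It remains open whether the overhead can be made linear in $k$, and whether training under noise can find error correction of this kind.

\begin{thebibliography}{99}

\bibitem{Vaswani}
A.~Vaswani et al. Attention is all you need. In \emph{NIPS}, 2017.

\bibitem{Litvinov}
G.~L. Litvinov. The Maslov dequantization, idempotent and tropical mathematics: a brief introduction. \emph{Journal of Mathematical Sciences}, 140(3):426--444, 2007.

\bibitem{AS}
F.~Alpay and B.~Senturk. The geometry of thought: Disclosing the Transformer as a tropical polynomial circuit. \emph{arXiv:2601.09775}, 2026.

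\bibitem{MB}
A.~Mensch and M.~Blondel. Differentiable dynamic programming for structured prediction and attention. In \emph{ICML}, 2018.

\bibitem{Higham}
N.~J. Higham. \emph{Accuracy and Stability of Numerical Algorithms}. SIAM, second edition, 2002.

\bibitem{vN}
J.~von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}, pages 43--98. Princeton University Press, 1956.

\bibitem{Pippenger}
N.~Pippenger. On networks of noisy gates. In \emph{FOCS}, 1985.

\bibitem{Dekker}
T.~J. Dekker. A floating-point technique for extending the available precision. \emph{Numerische Mathematik}, 18:224--242, 1971.

\bibitem{Sarpeshkar}
R.~Sarpeshkar. Analog versus digital: Extrapolating from electronics to neurobiology. \emph{Neural Computation}, 10(7):1601--1638, 1998.

\bibitem{Zlokapa}
A.~Zlokapa, A.~K. Tan, J.~M. Martyn, I.~R. Fiete, M.~Tegmark, and I.~L. Chuang. Fault-tolerant neural networks from biological error correction codes. \emph{Physical Review E}, 110, 2024.

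\bibitem{Yang}
A.~Yang, L.~Strobl, D.~Chiang, and D.~Angluin. Simulating hard attention using soft attention. \emph{arXiv:2412.09925}, 2024.

\bibitem{BE}
M.~Br\"osamle and S.~Eckstein. The expressive power of low precision softmax transformers with (summarized) chain-of-thought. \emph{arXiv:2605.18079}, 2026.

\bibitem{VEF}
Virtual extended formulations from efficient optimization. \emph{arXiv:2612.21167}, 2026.

\bibitem{CW}
B.~Chen and G.~W. Wornell. Analog error-correcting codes based on chaotic dynamical systems. \emph{IEEE Transactions on Communications}, 46(7):881--890, 1998.

\bibitem{SF}
S.~Sreenivasan and I.~Fiete. Grid cells generate an analog error-correcting code for singularly precise neural computation. \emph{Nature Neuroscience}, 14:1330--1337, 2011.

\bibitem{Marino}
L.~R. Marino. General theory of metastable operation. \emph{IEEE Transactions on Computers}, C-30(2):107--115, 1981.

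\bibitem{FFL}
S.~Friedrichs, M.~F\"ugger, and C.~Lenzen. Metastability-containing circuits. \emph{IEEE Transactions on Computers}, 67(8):1167--1183, 2018.

\bibitem{LSYZ}
J.~Lu, Z.~Shen, H.~Yang, and S.~Zhang. Deep network approximation for smooth functions. \emph{SIAM Journal on Mathematical Analysis}, 53(5):5465--5506, 2021.

\bibitem{ZNL}
L.~Zhang, G.~Naitzat, and L.-H. Lim. Tropical geometry of deep neural networks. In \emph{ICML}, 2018.

\bibitem{Ovchinnikov}
S.~Ovchinnikov. Max-min representation of piecewise linear functions. \emph{Beitr\"age zur Algebra und Geometrie}, 43(1):297--302, 2002.

\bibitem{HLW}
S.~Hoory, N.~Linial, and A.~Wigderson. Expander graphs and their applications. \emph{Bulletin of the AMS}, 43(4):439--561, 2006.

\bibitem{FT}
A.~Frank and \'E.~Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica}, 7(1):49--65, 1987.

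\bibitem{Jukna}
S.~Jukna. Coin flipping in dynamic programming is almost useless. \emph{ACM Transactions on Computation Theory}, 12(3), 2020.

\bibitem{LLL}
A.~K. Lenstra, H.~W. Lenstra, Jr., and L.~Lov\'asz. Factoring polynomials with rational coefficients. \emph{Mathematische Annalen}, 261:515--534, 1982.

\bibitem{KB}
R.~Kannan and A.~Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. \emph{SIAM Journal on Computing}, 8(4):499--507, 1979.

\end{thebibliography}

\end{document}
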